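\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Deff}{\Delta_{\text{\it efficiency}}}
\newcommand{\Denv}{\Delta_{\text{\it EF}}}
\newcommand{\Envy}{\text{\sc Envy}}
\newcommand{\BH}{\textsc{Balanced-Hope}}
\newcommand{\Bal}{\textsc{Balance}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\lo}{\underline{X}}
\newcommand{\hi}{\overline{X}}

\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sequential Fair Allocation: The Envy-Efficiency Tradeoff Curve under Arbitrarily Correlated Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
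\maketitle

\begin{abstract}
A principal divides limited resources among individuals who arrive over $T$ rounds, and wants both envy and waste to be small with high probability. For independent demand, Sinclair, Jain, Banerjee and Yu showed that envy $L$ costs waste of about $\min\{\sqrt T,1/L\}$. We determine this tradeoff with no assumption on how the rounds depend on one another, up to constant factors in envy, waste and failure probability.

For one resource, with envy and waste below fixed fractions of the typical ration and the budget, the least waste is a quantile of a single random variable: the largest amount by which the error of the median demand forecast exceeds what the remaining individuals can absorb. If demand is bounded and its $m$-round forecast error has order $m^H$ and bounded kurtosis, the curve at any fixed small failure probability is $\min\{T^H,L^{-H/(1-H)}\}$.

We then give an algorithm, \BH, that uses polynomially many simulations of the future and is within constant factors of the best online policy, instance by instance. This holds for one resource with arbitrary random supply. It also holds for many resources and types, with market-dependent constants, provided that utilities are linear and generic, every type arrives in bounded numbers in every round, and resources handed to unsuitable types count as waste. Finally, for one resource and independent sites of arbitrary sizes with bounded normalized fluctuations, we give a fixed visiting order that is within constant factors of the best adaptive schedule.
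\end{abstract}

\section{Introduction}

Consider a mobile food pantry that leaves its depot with $B$ units of food and makes $T$ stops. At stop $t$ it finds $N_t$ people and gives each of them $X_t$ units, before seeing the later stops. If the total number $N$ of people were known, everyone would get $B/N$. As it is not, the operator must accept some inequality between rations (envy) or some food left on the truck (waste).

Sinclair, Jain, Banerjee and Yu~\cite{SJBY} asked which combinations of envy and waste can be achieved with high probability. For independent demands of comparable size they proved an uncertainty principle: envy $L$ forces waste of order $\min\{\sqrt T,1/L\}$, up to logarithmic factors. Their algorithm, \textsc{Guarded-Hope}, attains this curve. Both results rest on the fact that the demand of the last $m$ rounds is uncertain by about $\sqrt m$.

Many demand processes do not behave this way. A layoff or an epidemic raises attendance for weeks, and people who miss one stop come to the next. Sites differ greatly in size, the operator may telephone ahead, and donations arrive along the way. In such settings the known curve can be far too optimistic or far too pessimistic. The optimal policy solves a dynamic program whose state is the whole history, which is neither tractable nor informative. We ask what the tradeoff curve of a given instance is, and whether one efficient algorithm attains it on all instances.

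\subsection{Overview of our Contributions}

Let $M_t$ be the conditional median of $N$ after round $t$, let $\beta=B/M_1$ be the typical ration, and let $N_{>t}$ be the number of individuals still to come. Define
\[
Z(L)=\max_{1\le t\le T}\big\{\beta\,|N-M_t|-L\,N_{>t}\big\}.
\]
The first term is the forecast error in units of the resource. The second is the correction that can still be made by changing every remaining ration by $L$.

\begin{informaltheorem}[See Corollaries~\ref{cor:curve} and~\ref{cor:legendre} and Theorems~\ref{thm:one}, \ref{thm:market} and~\ref{thm:schedule}]
Here ``optimal'' means within constant factors in envy $L$, waste $W$ and failure probability $\delta$.
\begin{enumerate}
\item[1a.] \emph{(General Uncertainty Principle)}: For one resource and every demand process, in the range $L\le\beta/8$ and $W\le B/4$, the optimal waste is the $(1-\delta)$-quantile of $Z(L)$. The constants are absolute.
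\item[1b.] \emph{(Shape of the Curve)}: If demand is bounded and its $m$-round forecast error has order $m^H$ and bounded kurtosis, the optimal waste for small $L$ and fixed small $\delta$ is $\min\{T^H,L^{-H/(1-H)}\}$. Every $H\in(0,1)$ occurs.
\item[2.] \emph{(Upper Bound via \BH)}: With $O(T/\delta)$ simulations per round, \BH\ is optimal for counterfactual envy under arbitrary correlation. This holds (a) for one resource with any random supply, with absolute constants; and (b) for generic linear markets with bounded, positive arrivals of each type and budgets of order $T$, with constants depending on the market, when misallocated resources count as waste.
\item[3.] \emph{(Schedule)}: For one resource, small $\delta$, and independent sites with bounded normalized fluctuations, one fixed order is optimal among all adaptive schedules. After its first stop it follows decreasing variance-to-mean ratio, except that sites with coefficient of variation $O(L)$ come last.
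\end{enumerate}
\end{informaltheorem}

The curve of~\cite{SJBY} is the case $H=1/2$. Parts 2(a) and 3 address two questions left open there, on stochastic budgets and on the schedule.

The idea behind part 1 is that the stock held by a successful policy is itself a forecast of the remaining demand. While the policy is more likely than not to succeed, the conditional median must be nearly as accurate. Doob's inequality makes this true in all rounds at once, at the price of doubling $\delta$.

Part 2 needs a different idea, since with several resources the principal must also decide which resource each type receives. We reduce both decisions to the problem of splitting arriving mass among bins whose capacities are not yet known. Each split gives up on some possible futures. \BH\ chooses the split so that \emph{every} online policy fails on a fixed fraction of the futures given up.

\subsection{Other Motivating Examples}

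\noindent\textbf{Epidemic Stockpiles.} Demand for medical supplies is strongly correlated over time~\cite{MNR}, and is often described only by a simulation model. Such a model is the only access to demand that \BH\ needs.

\smallskip
\noindent\textbf{Advance Information.} Part 1 also measures the value of information. Under independent demand, calling the next $h$ sites does not change the order of the waste while $h\ll L^{-2}$, and removes the waste entirely, with high probability, once $h\gg L^{-2}$ (Section~\ref{sec:principle}).

\section{Related Work}

The fairness notion goes back to Varian~\cite{Varian}. We discuss the closest work on online arrivals, and the sources of our techniques.

\smallskip
\noindent\textbf{Envy-Efficiency Tradeoffs}: The model, the metrics and the use of guardrails come from~\cite{SJBY}. That paper notes that its upper bound extends to dependent processes with confidence intervals of width $\sqrt{T-t}$; its lower bounds assume independence. Later work treats perishable resources under independent demand~\cite{BHS}, and i.i.d.\ replenishments with finite storage~\cite{OSHB}. These papers derive a curve for a particular class of processes, whereas our benchmark is the best policy for whichever process is given. We do not model storage limits or spoilage that depends on the policy.

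\smallskip
\noindent\textbf{Correlated Demand}: Manshadi, Niazadeh and Rodilitz~\cite{MNR} allow arbitrary correlation and obtain the best worst-case guarantee for the minimum fill rate. That objective does not penalize generous final allocations, so it does not measure the tradeoff studied here.

\smallskip
\noindent\textbf{Balancing and Sampling}: Levi, P\'al, Roundy and Shmoys~\cite{LPRS} introduced dual-balancing, a 2-approximation for the expected cost of a single-commodity inventory system with correlated demand. Its capacitated version~\cite{LRST} charges each decision for the shortages it makes unavoidable. Section~\ref{sec:split} adapts this idea to failure probabilities and to more than two opposing risks. Discarding a set on which the benchmark must fail at least once is the covering argument of Bar-Yehuda and Even~\cite{BE}. The exchangeability argument is familiar from the scenario approach~\cite{CC} and conformal prediction~\cite{VGS}. Swamy~\cite{Swamy} studies probabilistic constraints with black-box distributions in two-stage problems. The forest structure of generic linear markets is standard; see~\cite{Orlin}.

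\smallskip
\noindent\textbf{Routing}: Lien, Iravani and Smilowitz~\cite{LIS} and Gao, Iravani and Sinclair~\cite{GIS} study the visiting order for max-min fill rates. The latter prove that decreasing coefficient of variation is optimal in restricted cases with a common mean or a common variance. For envy and waste with heterogeneous sites, that order can lose an unbounded factor (Section~\ref{sec:schedule}).

\section{Preliminaries}

\subsection{Model and Assumptions}

There are $K$ divisible resources with budgets $B_k$, and a finite set $\Theta$ of types. Type $\theta$ has utility $u(x,\theta)=\langle w_\theta,x\rangle$, where the matrix $w\ge0$ has no zero row or column. A \emph{scenario} $\omega=(\omega_1,\dots,\omega_T)$ is a sequence of signals in Polish spaces, with an arbitrary joint law. The signal $\omega_t$ is revealed at the start of round $t$. It contains the arrivals $N_{t,\theta}$ and any side information. Let $\F_t$ be the $\sigma$-field generated by the first $t$ signals.

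An online policy gives each type-$\theta$ individual of round $t$ an $\F_t$-measurable bundle $X_{t,\theta}\in\R_+^K$, subject to the budgets. Policies may randomize. A policy used as a benchmark can be taken to be deterministic, by fixing its best random seed. A \emph{simulation} in round $t$ is a fresh draw of a scenario from its conditional law given $\F_t$.

\smallskip
\noindent\textbf{Assumptions}: We work in two settings.
\begin{itemize}
\item \emph{One resource.} There is one type, $u(x)=x$, and $N_t>0$. We write $N=\sum_tN_t$, and $N_{\le t},N_{>t}$ for partial sums. The stock left after round $t$ is $B_t$.
\item \emph{Generic market.} For some $\kappa\ge1$ we have $1\le N_{t,\theta}\le\kappa$, as in~\cite{SJBY}, and $T/\kappa\le B_k\le\kappa T$. The weights are \emph{generic}: every cycle $\theta_1,k_1,\dots,\theta_r,k_r,\theta_{r+1}=\theta_1$ in the bipartite graph of positive weights has $\prod_iw_{\theta_i,k_i}\ne\prod_iw_{\theta_{i+1},k_i}$. This holds for almost every choice of the positive entries.
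\end{itemize}

\subsection{Fairness and Efficiency in Offline Allocations}

Let $N_\theta=\sum_tN_{t,\theta}$. The fair allocation in hindsight, $X^{opt}$, maximizes $\sum_\theta N_\theta\log u(X_\theta,\theta)$ subject to $\sum_\theta N_\theta X_\theta\le B$. It is envy-free, Pareto-efficient and proportional~\cite{Eisenberg,Varian}. Write $u^*_\theta=u(X^{opt}_\theta,\theta)$. For a positive vector $c\in\R^\Theta$ and $\epsilon\ge0$, put
\[
p_k(c)=\max_\theta\frac{w_{\theta,k}}{c_\theta},\qquad
G_\epsilon(c)=\big\{(\theta,k):w_{\theta,k}\ge(1-\epsilon)\,c_\theta\,p_k(c)\big\}.
\]
By the KKT conditions, $p(u^*)$ is the vector of market-clearing prices and $X^{opt}$ is supported on $G_0(u^*)$. Thus $(\theta,k)\in G_\epsilon(u^*)$ says that, at those prices, $k$ is within a factor $1-\epsilon$ of the best purchase for $\theta$.

\subsection{Approximate Fairness and Efficiency in Online Allocations}

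\begin{definition}[Counterfactual Envy, Hindsight Envy and Efficiency~\cite{SJBY}]
\begin{gather*}
\Denv=\max_{t,\theta}|u(X_{t,\theta},\theta)-u^*_\theta|,\qquad
\Envy=\max_{t,t',\theta,\theta'}\big(u(X_{t',\theta'},\theta)-u(X_{t,\theta},\theta)\big),\\
\Deff=\sum_kB_k-\sum_{t,\theta,k}N_{t,\theta}X_{t,\theta,k}.
\end{gather*}
\end{definition}

For one resource, a policy \emph{achieves} $(L,W,\delta)$ if, with probability at least $1-\delta$, both $\Envy\le L$ and $\Deff\le W$. The \emph{tradeoff curve} $W^*(L,\delta)$ is the infimum of the achievable $W$. Results transfer between the two notions of envy through
\begin{equation}\label{eq:relations}
\Envy\le2\Denv,\qquad\Denv\le\Envy+\Deff/N,\qquad\Deff\le N\Denv .
\end{equation}
The first two inequalities are Lemma 4.3 of~\cite{SJBY}, and the third is immediate.

With several resources, $\Deff$ can be made small for the wrong reason. Surplus meat can be handed to vegetarians without changing anyone's utility. We count such allocations as waste, both for our algorithm and for the policies it is compared with.

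\begin{definition}\label{def:fair}
An allocation is \emph{$(L,W)$-fair} if $\Denv\le L$ and
\[
\sum_kB_k-\sum_{(\theta,k)\in G_L(u^*)}\ \sum_tN_{t,\theta}X_{t,\theta,k}\le W .
\]
\end{definition}

The second condition implies $\Deff\le W$, and is equivalent to it when $K=1$.

\section{Uncertainty Principles}\label{sec:principle}

This section concerns one resource. A \emph{forecast} is an adapted sequence $M=(M_t)$ with $M_t\ge N_{\le t}$ and $M_T=N$. Put
\[
Z_M(L)=\max_{1\le t\le T}\Big\{\frac B{M_1}|N-M_t|-L\,N_{>t}\Big\}\ \ge0 .
\]
When $M_t$ is the smallest conditional median of $N$ given $\F_t$, we write $Z(L)$ for $Z_M(L)$ and $\beta$ for $B/M_1$. We first show that no policy can do much better than this forecast permits.

\begin{theorem}[General Envy-Efficiency Uncertainty Principle]\label{thm:lower}
Suppose that $L\le\beta/8$ almost surely and $W\le B/4$. If some policy achieves $(L,W,\delta)$, then
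\[
\Pr\big(Z(4L)\le2W\big)\ge1-2\delta .
\]
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the event that $\Envy\le L$ and $\Deff\le W$, and let $x=X_1$. On $\mathcal E$ all rations lie in $[x-L,x+L]$, and $B_t=\sum_{s>t}N_sX_s+\Deff$. So on $\mathcal E$ the remaining demand $N_{>t}$ belongs to the $\F_t$-measurable interval
\[
I_t=\{r\ge0:(x-L)r\le B_t\le(x+L)r+W\}.
\]
Apply Doob's maximal inequality to the martingale $\Pr(\mathcal E^c\mid\F_t)$. With probability at least $1-2\delta$ we have $\Pr(\mathcal E\mid\F_t)>1/2$ for all $t$. We work on this event, which is contained in $\mathcal E$ (take $t=T$). An interval of probability greater than $1/2$ contains every median. Hence both $N_{>t}$ and $M_t-N_{\le t}$ lie in $I_t$.

For $t=1$ this gives $B=xN_1+B_1\le(x+L)M_1+W$. Therefore
\[
x-L\ge\beta(1-W/B)-2L\ge\beta/2 .
\]
Any $r\le r'$ in $I_t$ satisfy $(x-L)r'\le(x+L)r+W$, that is, $(x-L)(r'-r)\le2Lr+W$. Applied to our two points, this gives $\frac\beta2|N-M_t|\le2LN_{>t}+W$ for every $t$.
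\end{proof}

Conversely, any forecast can be turned into a policy, with a guarantee on each sample path.

\begin{theorem}[Following a Forecast]\label{thm:upper}
For every forecast $M$ and all $L,W\ge0$, there is a policy with $\Envy\le2L$ and $\Deff\le2W$ on the event $\{Z_M(L)\le W\}$.
\end{theorem}

\begin{proof}
If $W\ge B$, allocate nothing. Otherwise put $c=(B-W)/M_1$, and use the guardrails $\lo=(c-L)^+$ and $\hi=c+L$. In round $t$, choose $X_t\in[\lo,\hi]$ so that $B_t$ is as close as possible to the target
\[
\widehat B_t=c\,(M_t-N_{\le t})+W\ge0 .
\]
If the stock does not suffice for this choice, hand out what is left.

Suppose $Z_M(L)\le W$, and let $V_t=[\lo N_{>t},\,\hi N_{>t}+2W]$ for $0\le t\le T$. Since $c|M_t-N|\le W+LN_{>t}$, we have $\widehat B_t\in V_t$ for $t\ge1$. For the same reason $B_0=cM_1+W\in V_0$.

Assume that $B_{t-1}\in V_{t-1}=V_t+N_t[\lo,\hi]$. Then the interval $B_{t-1}-N_t[\lo,\hi]$ contains a point $y\in V_t$. The point of this interval nearest to $\widehat B_t$ lies between $y$ and $\widehat B_t$, and hence in $V_t\subseteq\R_+$. So the stock suffices and $B_t\in V_t$. By induction, $B_T\in[0,2W]$.
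\end{proof}

The two theorems determine the curve.

\begin{corollary}[The Tradeoff Curve]\label{cor:curve}
Let $z(L,\delta)$ be the least $z\ge0$ with $\Pr(Z(L)\le z)\ge1-\delta$. For every demand process, if $L\le\beta/8$ almost surely, then
\[
\min\Big\{\frac B4,\ \frac12\,z(4L,2\delta)\Big\}\ \le\ W^*(L,\delta)\ \le\ 2\,z(L/2,\delta).
\]
\end{corollary}

Under a moment condition, the curve is essentially a Legendre transform of the root mean square forecast error. For $0\le m<T$ put
\[
e(m)=\big\|N-\E[N\mid\F_{T-m}]\big\|_2,\qquad e^*(L)=\max_{0\le m<T}\{e(m)-Lm\}.
\]

\begin{corollary}[Shape of the Curve]\label{cor:legendre}
Suppose that $T\ge2$, $1\le N_t\le\kappa$, $T/\kappa\le B\le\kappa T$, and $\|N-\E[N\mid\F_{T-m}]\|_4\le\kappa e(m)$ for all $m$. There are $C,\delta_0>0$, depending only on $\kappa$, such that for $0<\delta\le\delta_0$,
\[
C^{-1}e^*(CL)\ \le\ W^*(L,\delta)\ \le\ a\,e^*(L/a),\qquad a=C\sqrt{\log(2T)/\delta}.
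\]
If also $m^H/\kappa\le e(m)\le\kappa m^H$ for all $m$, with $0<H<1$, then for $L\le L_0(\kappa,H)$,
\[
W^*(L,\delta)\asymp\min\big\{T^H,\ L^{-H/(1-H)}\big\},
\]
with constants depending only on $\kappa$, $H$ and $\delta$.
\end{corollary}

See Appendix~\ref{app:proofs} for the proof. By~\eqref{eq:relations}, the least attainable counterfactual envy in the second case has order $T^{H-1}$. This extends the statistical uncertainty principle of~\cite{SJBY}.

In the examples below, the $\eta$'s are independent uniform signs. Each forecast error is a sum of independent terms of bounded kurtosis, so the moment condition holds.
\begin{itemize}
\item \textbf{Independent demand.} For bounded demands with variances bounded below, $e(m)\asymp\sqrt m$. The curve is $\min\{\sqrt T,1/L\}$.

\item \textbf{Persistent shocks.} Let $H>1/2$, $T=2^r$, and $N_t=\mu+\sum_{j=0}^r2^{-j(1-H)}\eta_{j,\lceil t/2^j\rceil}$ for a large constant $\mu$. Each sign is revealed when it first acts. Demand is bounded and $e(m)^2=\sum_j\lfloor m/2^j\rfloor4^{jH}\asymp m^{2H}$. For $H=3/4$ and large $T$, the waste has order $L^{-3}$.

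\item \textbf{Displaced demand.} Let $H<1/2$, $a_j=(j+1)^{H-1/2}$ for $j\ge0$, and $a_{-1}=0$. Let $N_t=3+\sum_{s\le t}(a_{t-s}-a_{t-s-1})\eta_s$, so that a surge at one stop lowers later attendance. Then $1\le N_t\le5$ and $e(m)^2=\sum_{j<m}a_j^2\asymp m^{2H}$. For $H=1/3$ and large $T$, the waste has order $L^{-1/2}$.

\item \textbf{Calling ahead.} Take the first example with $T\ge L^{-2}$, and reveal each demand $h$ rounds early. Then $e(m)\asymp\sqrt{(m-h)^+}$, so the waste still has order $1/L$ when $hL^2$ is a small constant. By~\eqref{eq:dyadic} in the appendix, $W^*(L,\delta)=0$ once $hL^2\ge C/\delta$.
\end{itemize}

\section{Online Splitting with Unknown Capacities}\label{sec:split}

Theorem~\ref{thm:upper} handles one resource with a fixed budget. To treat random supply and substitutable resources, we study an auxiliary problem.

There are $I$ bins, partitioned into groups of at most $d$ bins. In round $t$ each group receives a nonnegative, $\F_t$-measurable mass, which must be split irrevocably among its bins. Let $\ell_{t,i}$ be the total load of bin $i$ after round $t$. We are given a set $\A_0$ of admissible scenarios and real capacities $Y_{t,i}(\omega)$. These may depend on the \emph{whole} scenario. A policy \emph{succeeds} if $\omega\in\A_0$ and $\ell_{t,i}\le Y_{t,i}(\omega)$ for all $t$ and $i$.

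Loads are nonnegative and nondecreasing. So we may replace $Y_{t,i}$ by $\min_{s\ge t}Y_{s,i}$, and delete from $\A_0$ all scenarios with a negative capacity. From now on capacities are nondecreasing in $t$, and nonnegative on $\A_0$.

To break ties, attach an independent uniform label $U\in[0,1]$ to each scenario. The \emph{key} of a labelled scenario for bin $i$ in round $t$ is the pair $(Y_{t,i},U)$, ordered lexicographically. The label of the true scenario is used only in the analysis.

\medskip
\noindent\textbf{The Procedure \Bal.} The procedure maintains a set of \emph{live} labelled scenarios, initially $\A_0\times[0,1]$. In each round $t$ it performs the following step for each group $g$.
\begin{enumerate}
\item \textbf{(Simulate)} Draw $n$ fresh labelled simulations and keep the live ones. For $i\in g$, let $y_i(j)$ be the $j$th smallest value of $Y_{t,i}$ among them. If fewer than $j$ are live, this value and the $j$th smallest key are $+\infty$.
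\item \textbf{(Balance)} Let $Q$ be the total mass received by $g$ in rounds $1,\dots,t$. Find the least $j\ge1$ with $\sum_{i\in g}y_i(j)\ge Q$. Split the new mass so that $\ell_{t,i}\le y_i(j)$ for all $i\in g$.
\item \textbf{(Discard)} Remove from the live set every labelled scenario whose key, for some $i\in g$, is below the $j$th smallest key among the live simulations.
\end{enumerate}
The live set is described by at most $IT$ thresholds. The running time is therefore polynomial in $n$, $I$ and $T$, given the simulations and the ability to evaluate $Y$ and test membership in $\A_0$.

\begin{theorem}[Balancing]\label{thm:split}
If some online policy fails with probability at most $\delta$, then \Bal\ fails with probability at most $d\delta+IT/(n+1)$.
\end{theorem}

\begin{proof}
After the step for $(t,g)$, every live scenario has $Y_{t,i}\ge y_i(j)\ge\ell_{t,i}$ for all $i\in g$. Capacities are nonnegative and nondecreasing, so at every step each $y_i(j)$ is at least the current load of bin $i$. These values sum to at least $Q$, so the split in Step 2 exists. It also follows that \Bal\ succeeds whenever the true scenario is live at the end.

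Fix a deterministic benchmark, let $\mathcal D$ be the event that it fails, and fix a step $(t,g)$. Let $\mathcal R$ be the event that the true scenario is live before this step and is removed in it. We claim that
\begin{equation}\label{eq:charge}
\Pr(\mathcal R)\le d\,\Pr(\mathcal R\cap\mathcal D)+\frac{|g|}{n+1}.
\end{equation}

Condition on $\F_t$ and on all earlier simulations. These determine the live set, $Q$, and the benchmark's loads $\ell^*_{t,i}$. Under this conditioning, the true labelled scenario and the $n$ new simulations are i.i.d. Define $y_i^+(\cdot)$ and $J$ in the same way as $y_i(\cdot)$ and $j$, but from all $n+1$ scenarios. Then $J$ is a symmetric function of these scenarios. Since $y_i^+(l)\le y_i(l)\le y_i^+(l+1)$ for all $l$,
\[
J-1\le j\le J .
\]
For each bin, rank the live ones among the $n+1$ scenarios by increasing key. The event $\mathcal R$ occurs exactly when the true scenario is live and has rank at most $j$ in some bin of $g$.

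At most $|g|J$ scenarios have rank at most $J$ in some bin. By exchangeability,
\[
\Pr(\mathcal R)\le|g|\,\E[J]/(n+1).
\]
If $J\ge2$, then $\sum_{i\in g}y_i^+(J-1)<Q=\sum_{i\in g}\ell^*_{t,i}$. So some bin has $y_i^+(J-1)<\ell^*_{t,i}$, and the benchmark fails on the $J-1$ scenarios ranked lowest in that bin. Thus at least $J-1$ scenarios are benchmark failures and have rank at most $J-1$ in some bin. If the true scenario is one of them, then $\mathcal R\cap\mathcal D$ occurs. By exchangeability again,
\[
\Pr(\mathcal R\cap\mathcal D)\ge\E[J-1]/(n+1).
\]
This proves~\eqref{eq:charge}.

The events $\mathcal R$ of different steps are disjoint from each other and from $\A_0^c$, and $\A_0^c\subseteq\mathcal D$. Summing~\eqref{eq:charge} over all steps and adding $\Pr(\A_0^c)$ gives the result.
\end{proof}

\section{\BH}\label{sec:algorithm}

The algorithm takes $L$, $W$ and $n$ as input. In round 1 it draws one \emph{reference} simulation, and lets $c\in\R^\Theta$ be the vector of hindsight utilities of that simulation. It sets
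\[
\A_0=\{\omega:\|u^*(\omega)-c\|_\infty\le2L\},
\]
builds a splitting problem, and allocates according to the splits made by \Bal. If a prescribed allocation exceeds the stock, it hands out what remains. We will see that this happens only when \Bal\ fails.

\medskip
\noindent\textbf{One Resource with Random Supply}\\*
Let $S_t$ be any adapted process, representing the initial budget plus donations minus losses up to round $t$. A run is \emph{feasible} if $\sum_{s\le t}N_sX_s\le S_t$ for all $t$. Infeasible runs count as failures for every policy. The metrics are defined with $S_T$ in place of $B$.

Use the guardrails $\lo=(c-3L)^+$ and $\hi=(c+3L)^+$. There is one group of two bins, which receives mass $(\hi-\lo)N_t$. The ration $X_t$ corresponds to putting $(X_t-\lo)N_t$ in the first bin and $(\hi-X_t)N_t$ in the second. The capacities are
\[
Y_{t,1}=S_t-\lo N_{\le t},\qquad Y_{t,2}=\hi N-S_T+W .
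\]
The first bin stays within capacity exactly when the run is feasible. The second does so exactly when $\Deff\le W$.

\medskip
\noindent\textbf{Generic Markets}\\*
Here, and in the proof of Theorem~\ref{thm:market}, all constants depend only on $w$ and $\kappa$. We first identify the pairs worth using.

\begin{lemma}\label{lem:forest}
There are $C_0,L_0>0$ such that for $L\le L_0$ the bipartite graph $G=G_{C_0L}(c)$ is a forest with positive weights and no isolated vertex. On $\A_0$ it satisfies $G_L(u^*)\subseteq G\subseteq G_{2C_0L}(u^*)$.
\end{lemma}

\begin{proof}
Hindsight utilities are bounded above by a constant, because $N_\theta\ge T$ and $B_k\le\kappa T$. They are bounded below by a positive constant, by proportionality. On this range the ratios $w_{\theta,k}/(c_\theta p_k(c))$ are Lipschitz in $c$, which gives the inclusions for large $C_0$.

Every resource meets $G_0(c)$ by the definition of $p_k(c)$. Every type meets it because the type receives something in the hindsight allocation of the reference simulation. Around a cycle of $G$ the factors $c_\theta$ and $p_k(c)$ cancel, so the two alternating products of weights agree to within a factor $(1-C_0L)^K$. For small $L_0$ this contradicts genericity.
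\end{proof}

If $L>L_0$, the algorithm divides $B/T$ equally among the individuals of each round. Assume now that $L\le L_0$.

As $G$ is a forest, we can write $w_{\theta,k}=v_\theta\pi_k$ on its edges with $v,\pi>0$. In each component $\Gamma$ choose an edge $(\theta_\Gamma,k_\Gamma)$. For $g\in\R^K$ and $h\in\R^\Theta$, there is a unique pair $(f,s)=\Lambda(g,h)$, with $f$ indexed by edges and $s$ by components, such that
\begin{equation}\label{eq:flow}
\sum_kf_{\theta,k}=h_\theta,\qquad
\sum_\theta f_{\theta,k}+\sum_{\Gamma:\,k_\Gamma=k}s_\Gamma=g_k .
\end{equation}
Indeed, $s_\Gamma=\sum_{k\in\Gamma}g_k-\sum_{\theta\in\Gamma}h_\theta$ is forced, and $f$ is then found by removing leaves one at a time. The map $\Lambda$ is linear. We fix these choices once for each of the finitely many forests. Then $\|\Lambda\|=O(1)$, and $v$ and $\pi$ lie between positive constants.

Put
\[
h_{t,\theta}=N_{t,\theta}\,c_\theta/v_\theta,\qquad
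(f^*,s^*)=\Lambda\Big((\pi_kB_k)_k,\ \sum_th_t\Big),\qquad\lambda=C_1L .
\]
With resource $k$ valued at $\pi_k$, the number $h_{t,\theta}$ is the value needed to give utility $c_\theta$ to every type-$\theta$ individual of round $t$. In round $t$ the algorithm chooses $(f_t,s_t)$ subject to
\begin{equation}\label{eq:round}
\sum_kf_{t,\theta,k}=h_{t,\theta},\qquad f_{t,\theta,k}\ge-\lambda,\qquad|s_{t,\Gamma}|\le\lambda .
\end{equation}
Its goal is that, for all edges and components,
\begin{equation}\label{eq:goal}
\sum_tf_{t,\theta,k}\le f^*_{\theta,k}+C_1W,\qquad\Big|\sum_ts_{t,\Gamma}-s^*_\Gamma\Big|\le C_1W .
\end{equation}
This is a splitting problem with two kinds of groups.
\begin{itemize}
\item Each type $\theta$ has one bin per incident edge, and receives mass $h_{t,\theta}+\lambda\deg\theta$. The bin of $(\theta,k)$ gets $f_{t,\theta,k}+\lambda$ and has capacity $f^*_{\theta,k}+\lambda T+C_1W$.
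\item Each component $\Gamma$ has two bins, and receives mass $2\lambda$. The bins get $\lambda\pm s_{t,\Gamma}$ and have capacities $\lambda T\pm s^*_\Gamma+C_1W$.
\end{itemize}
So $d\le\max\{K,2\}$ and $I\le|\Theta|+2K$.

The flows may be slightly negative, and we repair this by mixing in a positive flow. Let $\phi_t$ be $f_t$ with $s_{t,\Gamma}$ added on each chosen edge $(\theta_\Gamma,k_\Gamma)$. With $\gamma=C_2L$ and $\zeta=C_2W/T$, the algorithm allocates nothing outside $G$, and on $G$ it allocates
\begin{equation}\label{eq:decode}
X_{t,\theta,k}=\frac{1-\zeta}{\pi_kN_{t,\theta}}\Big((1-\gamma)\,\phi_{t,\theta,k}+\gamma\,\frac{\pi_kB_k}{T\deg k}\Big).
\end{equation}
The constants $C_1$ and then $C_2$ are fixed in the next section. After that we decrease $L_0$ so that $C_2L_0<1$.

\section{Envy and Efficiency Bound for \BH}

We now compare \BH\ with an arbitrary online policy, which may know the full law of the scenario and use unlimited computation. Taking $n=\lceil T/\delta\rceil$ makes each failure probability below $O(\delta)$.

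\begin{theorem}[One Resource]\label{thm:one}
Let demand, supply and side information have any joint law. Suppose that some online policy is feasible and has $\Denv\le L$ and $\Deff\le W$ with probability at least $1-\delta$. Then, with probability at least $1-4\delta-2T/(n+1)$, \BH\ is feasible and has
\[
\Denv\le5L,\qquad\Envy\le6L,\qquad\Deff\le W .
\]
\end{theorem}

\begin{proof}
Take the benchmark to be deterministic. The reference simulation has the same law as the true scenario. So with probability at least $1-2\delta$ the benchmark meets its targets on both. The two scenarios share round 1, and hence share the benchmark's first ration. That ration is within $L$ of both $c$ and $u^*$. Thus $\omega\in\A_0$, and all of the benchmark's rations are within $3L$ of $c$.

The benchmark, clipped to the guardrails, is therefore a splitting policy that fails with probability at most $2\delta$. Apply Theorem~\ref{thm:split} with $d=I=2$, conditionally on round 1 and the reference simulation, and then average. When \Bal\ succeeds, the run is feasible, $\Deff\le W$, all rations are within $3L$ of $c$, and $|c-u^*|\le2L$.
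\end{proof}

The loss in envy comes only from locating the guardrails. Suppose that the principal prescribes them, and take $\A_0$ to contain all scenarios. Theorem~\ref{thm:split} then gives at most twice the least failure probability of any policy with those guardrails and that waste, plus $2T/(n+1)$.

\begin{theorem}[Many Resources and Types]\label{thm:market}
For a generic market there is $C=C(w,\kappa)$ with the following property. Let the scenario have any law, and let $0\le W\le LT$. Suppose that some online policy is $(L,W)$-fair with probability at least $1-\delta$. Then \BH\ is $(CL,CW)$-fair and has $\Envy\le CL$ with probability at least
\[
1-2\max\{K,2\}\,\delta-\frac{(|\Theta|+2K)\,T}{n+1}.
\]
\end{theorem}

Definition~\ref{def:fair} is monotone in $L$, so for $W>LT$ the theorem applies with $W/T$ in place of $L$.

\begin{proof}
If $L>L_0$, the algorithm uses the whole budget and all utilities are $O(1)=O(L)$. For $C\ge1/L_0$ the graph $G_{CL}(u^*)$ contains every pair, and the claim follows. For $L\le L_0$ we use two lemmas. The first turns the benchmark into a splitting policy.

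\begin{lemma}\label{lem:encode}
For large enough $C_1$, some online policy for the splitting problem fails with probability at most $2\delta$, averaged over the reference simulation.
\end{lemma}

\begin{proof}
Let $\widetilde X$ be the allocation of the deterministic benchmark. Define $\psi_t$ on the edges of $G$ as follows. Start from $\pi_kN_{t,\theta}\widetilde X_{t,\theta,k}$. Then, for each $\theta$, add to one fixed edge at $\theta$ the amount
\[
\frac{N_{t,\theta}}{v_\theta}\sum_{k:\,(\theta,k)\notin G}w_{\theta,k}\widetilde X_{t,\theta,k}.
\]
So $\psi_t\ge0$ and $\sum_k\psi_{t,\theta,k}=\widetilde h_{t,\theta}$, where $\widetilde h_{t,\theta}=N_{t,\theta}\,u(\widetilde X_{t,\theta},\theta)/v_\theta$. Let $g_{t,k}=\sum_\theta\psi_{t,\theta,k}$. The splitting policy plays
\[
(f_t,s_t)=\Lambda(g_t,h_t)=(\psi_t,0)+\Lambda(0,h_t-\widetilde h_t)
\]
if this satisfies~\eqref{eq:round}, and any permitted pair otherwise.

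With probability at least $1-2\delta$, the benchmark is $(L,W)$-fair on both the true scenario and the reference simulation. Work on this event. As in Theorem~\ref{thm:one}, we have $\omega\in\A_0$ and $|u(\widetilde X_{t,\theta},\theta)-c_\theta|\le3L$. So $h_t-\widetilde h_t=O(L)$, and~\eqref{eq:round} holds in every round if $C_1$ is large.

Since $G\supseteq G_L(u^*)$, at most $W$ units are left over or allocated outside $G$. Hence $\sum_tg_{t,k}=\pi_kB_k+O(W)$. By linearity, $\sum_t(f_t,s_t)=(f^*,s^*)+O(W)$. This gives~\eqref{eq:goal} for large $C_1$.
\end{proof}

The second lemma turns a successful splitting back into a fair allocation.

\begin{lemma}\label{lem:decode}
For large enough $C_2$, whenever \Bal\ succeeds, the allocation~\eqref{eq:decode} is nonnegative, respects the budgets, is $(O(L),O(W))$-fair, and has $\Envy=O(L)$.
\end{lemma}

\begin{proof}
We have $\phi_t\ge-2\lambda$ and $B_k/T\ge1/\kappa$, so~\eqref{eq:decode} is nonnegative for large $C_2$.

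For each $\theta$, the differences $\sum_tf_{t,\theta,k}-f^*_{\theta,k}$ sum to zero over $k$, and each is at most $C_1W$. So each is at most $KC_1W$ in absolute value. By~\eqref{eq:flow} and~\eqref{eq:goal}, $\sum_{t,\theta}\phi_{t,\theta,k}=\pi_kB_k+O(W)$. The total use of resource $k$ is thus $(1-\zeta)(B_k+O(W))$, with an implied constant independent of $C_2$. For large $C_2$ it lies in $[B_k-O(W),B_k]$. All of it is allocated along $G\subseteq G_{2C_0L}(u^*)$.

Next, $|\sum_k\phi_{t,\theta,k}-h_{t,\theta}|\le\lambda$, and $\zeta\le\gamma=O(L)$. Since $w_{\theta,k}=v_\theta\pi_k$ on $G$, we get $u(X_{t,\theta},\theta)=c_\theta+O(L)$. On $\A_0$ this gives $\Denv=O(L)$. Finally, by the definitions of $p(c)$ and $G$,
\[
u(X_{t',\theta'},\theta)\le c_\theta\sum_kp_k(c)X_{t',\theta',k}
\le\frac{c_\theta\,u(X_{t',\theta'},\theta')}{(1-C_0L)\,c_{\theta'}}=c_\theta+O(L).
\]
Hence $\Envy=O(L)$.
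\end{proof}

Apply Theorem~\ref{thm:split} conditionally on round 1 and the reference simulation, with the policy of Lemma~\ref{lem:encode} as benchmark. After averaging, \Bal\ fails with probability at most $2d\delta+IT/(n+1)$. Lemma~\ref{lem:decode} completes the proof.
\end{proof}

\section{Choosing the Schedule}\label{sec:schedule}

We return to one resource with a fixed budget, and let the principal choose the order of the $T$ sites. An \emph{adaptive schedule} picks each site using the demands seen so far. Site $i$ has demand $N_i$, with mean $\mu_i>0$ and variance $\sigma_i^2$. Demands are independent and satisfy
\begin{equation}\label{eq:sites}
\mu_i/\kappa\le N_i\le\kappa\mu_i,\qquad|N_i-\mu_i|\le\kappa\sigma_i .
\end{equation}
No relation is assumed between the means or variances of different sites. We choose units so that $B=\sum_i\mu_i$.

Let $A=168\kappa^4$. Call site $i$ \emph{volatile} if $\sigma_i>AL\mu_i$, and \emph{steady} otherwise. Its \emph{index} is $\rho_i=\sigma_i^2/\mu_i$ if it is volatile, and $\rho_i=0$ if it is steady. The \emph{dispersion order} first visits a volatile site $i^*$ of largest variance, if there is one. It then visits the other sites in order of nonincreasing index. This order does not depend on $W$ or $\delta$.

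\begin{theorem}[Schedule]\label{thm:schedule}
There are $C,\delta_0>0$, depending only on $\kappa$, with the following property. Let $L,W>0$ and $\delta\le\delta_0$. If some adaptive schedule and policy achieve $(L,W,\delta)$, then the dispersion order admits a policy that achieves $(CL,CW,C\delta)$. That policy needs only $L$, $W$, $\kappa$ and the means.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. By Theorem~\ref{thm:lower}, each unvisited site adds $\sigma_i^2$ to the variance of the forecast error and about $L\mu_i$ to the error that can be absorbed. This suggests the ratio $\sigma_i^2/\mu_i$. Steady sites are exceptions because they absorb their own fluctuations. The first site is an exception because its demand is seen before any ration is fixed.

Two natural alternatives can lose unbounded factors. Take demands $\mu_i\pm\sigma_i$ with equal probabilities, let $L$ be small, and call a site with $(\mu,\sigma)=(1,1/2)$ small. The following claims come directly from Theorems~\ref{thm:lower} and~\ref{thm:upper}.
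\begin{itemize}
\item \textbf{Decreasing coefficient of variation.} Take one small site and one site with $(\mu,\sigma)=(h,h\sqrt L)$. This rule visits the large site last, and envy $O(L)$ then forces waste $\Omega(h\sqrt L)$. The reverse order wastes $O(1)$.
\item \textbf{Decreasing variance.} Take $h\gg L^{-2}$ small sites and one site with $(\mu,\sigma)=(h,1)$. This rule visits the large site first and wastes $\Omega(1/L)$. Visiting it last gives zero waste with high probability.
\end{itemize}

\section{Conclusion}

For one resource, the envy-efficiency tradeoff is determined, up to absolute constants, by how well the remaining demand can be forecast. The inverse proportionality found in~\cite{SJBY} corresponds to square-root forecast errors, and other processes give every other positive exponent. A simulator suffices to come within constant factors of the best online policy, also under random supply and in generic markets.

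Several questions remain. Theorem~\ref{thm:market} uses genericity in an essential way: its constant grows as a cycle of weights approaches a tie, and it does not cover $0/1$ weights whose graph has a cycle. It also does not compete with policies that reduce $\Deff$ by handing resources to unsuitable types. We have no analogue of the formula $Z(L)$ for several resources. Theorem~\ref{thm:schedule} assumes independent sites and ignores travel times.

\appendix
\section{Omitted Proofs}\label{app:proofs}

Both remaining proofs use a standard anti-concentration bound.

\begin{lemma}\label{lem:pz}
Let $\mathcal G$ be a $\sigma$-field with $e=\|N-\E[N\mid\mathcal G]\|_2>0$ and $\|N-\E[N\mid\mathcal G]\|_4\le\kappa e$. Then every $\mathcal G$-measurable $M$ satisfies $\Pr(|N-M|>e/2)\ge1/(32\kappa^4)$.
\end{lemma}

\begin{proof}
Let $N'$ be a conditionally independent copy of $N$ given $\mathcal G$. Then $\E(N-N')^2=2e^2$ and $\E(N-N')^4\le16\kappa^4e^4$. By the Paley--Zygmund inequality, $\Pr(|N-N'|>e)\ge1/(16\kappa^4)$. On this event one of the identically distributed variables $|N-M|$ and $|N'-M|$ exceeds $e/2$.
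\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:legendre}]
Note that $e(m)\le\kappa m$, and that $\kappa^{-2}\le B/M_1\le\kappa$ for both the mean and the median forecast.

\smallskip\noindent\textbf{Lower bound.}
If $L>1/(8\kappa^2)$, then $e^*(CL)=0$ for $C\ge8\kappa^3$. So assume $L\le1/(8\kappa^2)\le\beta/8$, and let $(L,W,\delta)$ be achievable. If $W>B/4$, then $W\ge e^*(0)/(4\kappa^2)$. Otherwise Theorem~\ref{thm:lower} gives $|N-M_{T-m}|\le\kappa^2(2W+4\kappa Lm)$ with probability at least $1-2\delta$. For $\delta<1/(64\kappa^4)$, Lemma~\ref{lem:pz} then forces
\[
e(m)\le4\kappa^2W+8\kappa^3Lm\qquad\text{for all }m,
\]
which is the claim.

\smallskip\noindent\textbf{Upper bound.}
Use the forecast $M_t=\E[N\mid\F_t]$. Let $m_j=\min\{2^j,T-1\}$ for $0\le j\le\lceil\log_2T\rceil$. If $Z_M(L)>W$, then $|N-M_{T-m}|>(W+Lm_j)/(2\kappa)$ for some $j$ and some $m\in[m_j/2,m_j]$. In that case the martingale $M_t-M_{T-m_j}$, $t\ge T-m_j$, exceeds half this amount in absolute value. Kolmogorov's inequality gives
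\begin{equation}\label{eq:dyadic}
\Pr\big(Z_M(L)>W\big)\le16\kappa^2\sum_{j:\,e(m_j)>0}\frac{e(m_j)^2}{(W+Lm_j)^2}.
\end{equation}
For $W=a\,e^*(L/a)$, each summand is at most $a^{-2}$. So the bound is at most $\delta$ when $a$ is a large multiple of $\sqrt{\log(2T)/\delta}$. Apply Theorem~\ref{thm:upper} and double $a$.

\smallskip\noindent\textbf{Power laws.}
For the lower bound, evaluate $e(m)-CLm$ at $m=\min\{T-1,\lfloor(2\kappa CL)^{-1/(1-H)}\rfloor\}$, where it is at least $m^H/(2\kappa)$. For the upper bound, the sum in~\eqref{eq:dyadic} is dominated by geometric series on both sides of $m_j=W/L$. It is therefore $O(W^{-2}\min\{T,W/L\}^{2H})$. The right side of~\eqref{eq:dyadic} is then at most $\delta$ when $W$ is a large multiple of $\min\{T^H,L^{-H/(1-H)}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
All constants depend only on $\kappa$. If $W>B/4$, allocate nothing. If $L>1/(8\kappa)$, give site $i$ a total of $\mu_i$, which wastes nothing and has envy at most $\kappa\le8\kappa^2L$. So assume $W\le B/4$ and $L\le1/(8\kappa)\le\beta/8$.

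Write $\xi_i=N_i-\mu_i$. For a set $S$ of sites, let $\xi(S)$, $\mu(S)$ and $\sigma(S)^2$ be the sums of $\xi_i$, $\mu_i$ and $\sigma_i^2$ over $S$. Take the benchmark to be deterministic. In this proof $S_t$ denotes the set of sites it has not visited after round $t$. The set $S_1$ is not random. Given $\F_t$, the demands in $S_t$ are independent and have their original laws.

\smallskip\noindent\textbf{Step 1: What the benchmark must satisfy.}
Let $D_1=12\kappa^2$ and $\tau(m)=D_1(W+Lm)$. We claim that, with probability $1-O(\delta)$,
\begin{equation}\label{eq:star}
\sigma(S_t)\le\tau(\mu(S_t))\quad\text{and}\quad|\xi(S_t)|\le\tau(\mu(S_t))\qquad\text{for all }t\ge1 .
\end{equation}
Apply Theorem~\ref{thm:lower} to the demand process generated by the benchmark's schedule. On an event $\mathcal E$ of probability at least $1-2\delta$, we have $|N-M_t|\le\tau(\mu(S_t))/3$ for all $t$.

By~\eqref{eq:sites}, $\E\,\xi(S)^4\le(3+\kappa^2)\sigma(S)^4$ for every fixed $S$. So Lemma~\ref{lem:pz}, applied to the conditional law, gives a constant $\alpha\in(0,1)$ such that $\sigma(S_t)>\frac23\tau(\mu(S_t))$ implies $\Pr(\mathcal E^c\mid\F_t)\ge\alpha$. By Doob's inequality, this happens for some $t$ with probability at most $2\delta/\alpha$. A median is within one standard deviation of the mean, so~\eqref{eq:star} follows.

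\smallskip\noindent\textbf{Step 2: A lower bound on the risk at each scale.}
A \emph{scale} is a number $m=8^jW/L$, with $j\ge0$ an integer, such that $8m<\mu(S_1)$. A \emph{suffix} is a final segment of the dispersion order that does not contain $i^*$. Let $U(m)$ be the longest suffix of total mean at most $m$, and let $\rho(m)$ be the largest index in it, or $0$ if it is empty. For each scale with $\rho(m)>0$, put
\[
q_m=\tfrac14\exp\big(-16D^2L^2m/\rho(m)\big),\qquad D=14\kappa D_1=A/\kappa .
\]
We show that $\sum_mq_m=O(\delta)$.

Fix such a scale. Let $t_0\ge2$ be the first $t$ with $\mu(S_t)\le8m$, and let $t_1$ be the first $t$ with $\mu(S_t)\le m$. Let $\mathcal H_m\in\F_{t_1}$ be the event that
\begin{enumerate}
\item[(a)] $\sigma(S_t)\le\tau(\mu(S_t))$ for $t_0-1\le t<t_1$, and
\item[(b)] $|\xi(S_{t_0}\setminus S_t)|\le18D_1Lm$ for $t_0\le t\le t_1$.
\end{enumerate}
Since $W\le Lm$, we have $\tau(8m)\le9D_1Lm$. So~\eqref{eq:star} implies $\mathcal H_m$.

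Call a site \emph{high} if its index is at least $\rho(m)$. High sites are volatile. On $\mathcal H_m$, a volatile site $i$ visited in one of the rounds $t_0,\dots,t_1$ satisfies
\[
AL\mu_i<\sigma_i\le D_1L(9m+\mu_i).
\]
As $A\ge10D_1$, this gives $\mu_i\le m$. The sites visited in these rounds have total mean greater than $7m$. Sites other than $i^*$ that are not high lie in $U(m)$, so they contribute at most $m$. The site $i^*$ contributes at most $m$, and so does the site of round $t_0$ if it is high. Hence, on $\mathcal H_m$, the high sites visited in rounds $t_0+1,\dots,t_1$ have total mean at least $4m$. On every path their total mean is at most $8m$.

Condition on $\F_{t_0}$. Define a new law $\mathbb Q$ as follows. Whenever a high site $i$ is visited in rounds $t_0+1,\dots,t_1$, multiply the law of its demand by the density
\[
1+DL\mu_i\xi_i/\sigma_i^2 .
\]
This density is positive, because $|\xi_i|\le\kappa\sigma_i$ and $\sigma_i>\kappa DL\mu_i$. It gives $\xi_i$ the mean $DL\mu_i$. Its relative entropy is at most its $\chi^2$-divergence, which is $D^2L^2\mu_i^2/\sigma_i^2\le D^2L^2\mu_i/\rho(m)$. By the chain rule,
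\[
\mathrm{KL}(\mathbb Q\,\|\,\Pr)\le8D^2L^2m/\rho(m).
\]

Stop the process $\xi(S_{t_0}\setminus S_t)$, $t\ge t_0$, at $t_1$ or as soon as (a) or (b) has been violated. By (a), each increment is at most $9\kappa D_1Lm$, so the stopped value is at most $27\kappa D_1Lm$. By optional stopping, its $\mathbb Q$-expectation equals the expected accumulated drift, which is at least $4DLm\,\mathbb Q(\mathcal H_m)$. So $\mathbb Q(\mathcal H_m)\le1/2$. The data-processing inequality gives
\[
\mathrm{KL}(\mathbb Q\,\|\,\Pr)\ge\mathbb Q(\mathcal H_m^c)\log\frac1{\Pr(\mathcal H_m^c\mid\F_{t_0})}-\log2,
\]
and therefore $\Pr(\mathcal H_m^c\mid\F_{t_0})\ge q_m$.

The time $t_1$ of scale $m$ is the time $t_0$ of scale $m/8$. Conditioning successively from the largest scale down,
\[
1-O(\delta)\le\Pr\Big(\bigcap_m\mathcal H_m\Big)\le\prod_m(1-q_m).
\]
For small $\delta_0$ this gives $\sum_mq_m=O(\delta)$.

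\smallskip\noindent\textbf{Step 3: The dispersion order.}
We show that, with probability $1-O(\delta)$,
\begin{equation}\label{eq:suffix}
|\xi(U)|=O\big(W+L\mu(U)\big)\qquad\text{for every suffix }U .
\end{equation}
The steady sites of $U$ contribute at most $\kappa AL\mu(U)$ almost surely. It remains to bound $\xi(U^v)$, where $U^v$ is the set of volatile sites in $U$.

Suppose first that $\mu(U)$ is at most some scale, and let $m$ be the least such scale. Then $U\subseteq U(m)$ and $Lm\le W+8L\mu(U)$. If $\rho(m)=0$, then $U^v$ is empty. Otherwise the volatile sites of $U(m)$ have total variance at most $\rho(m)m$. Hoeffding's maximal inequality gives
\[
\Pr\Big(\max_{\text{suffixes }U\subseteq U(m)}|\xi(U^v)|>6\kappa DLm\Big)\le2\exp\big(-18D^2L^2m/\rho(m)\big)\le8q_m .
\]
By Step 2, these probabilities sum to $O(\delta)$.

Every other suffix satisfies $L\mu(S_1)\le64(W+L\mu(U))$. For these it suffices to bound $|\xi(U^v)|$ by $O(\tau_1)$, where $\tau_1=\tau(\mu(S_1))$. By~\eqref{eq:star} at $t=1$, we have $\sigma(S_1)\le\tau_1$ and $\Pr(|\xi(S_1)|>\tau_1)=O(\delta)$. The sets $U^v\cap S_1$ form a chain, so they are initial segments of one ordering of $S_1$. The inequalities of Ottaviani and Chebyshev give
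\[
\Pr\Big(\max_U|\xi(U^v\cap S_1)|>3\tau_1\Big)\le\tfrac43\,\Pr\big(|\xi(S_1)|>\tau_1\big)=O(\delta).
\]
The only site outside $S_1$ is the benchmark's first site $i_0$. If $i_0\in U^v$, then $i_0\ne i^*$, so $i^*\in S_1$ and $|\xi_{i_0}|\le\kappa\sigma_{i^*}\le\kappa\tau_1$. This proves~\eqref{eq:suffix}.

Finally, under the dispersion order, let $M_t$ be the demand seen so far plus the mean of the unvisited suffix $U$. Then $N-M_t=\xi(U)$, $B/M_1\le\kappa$ and $\mu(U)\le\kappa N_{>t}$. So~\eqref{eq:suffix} gives $Z_M(C'L)\le C'W$ for a constant $C'$. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\end{document}
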